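# The Price of Self-Imitative Stitching in Sparse-Reward Goal-Conditioned Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Phasic self-imitative reduction (PAIR) joins two solved tasks into a longer demonstration and clones the result. In a deterministic environment of diameter $D$, this solves every feasible task in $\lceil\log_2D\rceil$ iterations. We ask how long the cloned policy takes to arrive. For one cloning phase, we find the worst case with its leading constant. After cloning $N$ successful demonstrations of length at most $L$, the expected time to the goal from a demonstrated start can be $(1+o(1))L^2\ln(N/L)/(2\pi^2)$, and no more, for $L\ll N\le e^L$. We then show that the loss compounds. On $n$ states, the idealized form of PAIR can consume $n^{\Theta(\log n)}$ environment steps and return a policy that is just as slow. This can happen under every subgoal rule, from an initial policy that is optimal whenever it succeeds. Weighting the data by the return, in place of its exponential, restores a polynomial bound.

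## 1. Introduction

Supervised learning on self-generated successes is a simple way to train goal-conditioned agents. PAIR (Li et al., 2022) strengthens it with *task reduction*. When the agent fails to get from $s$ to $g$, it finds a subgoal $b$, travels from $s$ to $b$ and on to $g$, and imitates the joined trajectory. The range of solved tasks doubles in each iteration, so $O(n^2\log D)$ trajectories suffice.

That analysis counts trajectories, and it regards a task as solved if the goal is eventually reached. The length of the trajectories is left open. One might expect it to double at most, since each new demonstration has two legs. However, a Markov policy forgets which demonstration it is following and can switch to another wherever two of them meet. Cloning is known to preserve the *average* length over the demonstrated starts. For a single start, this gives only the bound $NL$. Single starts matter, because the next iteration may send many tasks through one of them.

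We prove three results.

- **One phase.** The worst-case time is $\Theta(L^2\ln(1+N/L))$, with leading constant $1/(2\pi^2)$. The number of states plays no role.
- **All phases.** The worst-case number of environment steps of PAIR is $n^{\Theta(\log n)}$, even with exact values and exact supervised learning.
- **A repair.** With the discount weights of Yang et al. (2022), each phase adds only $O(\log N)$ steps, and the whole run is polynomial.

## 2. Related Work

**Goal-conditioned RL.** GCSL (Ghosh et al., 2021) repeatedly clones relabeled rollouts. Task reduction is due to Li et al. (2021), and its doubling analysis to Li et al. (2022). Yang et al. (2022) observe that GCSL learns detours and justify discount weights through a surrogate objective. These weights are a form of reward-weighted regression (Peters & Schaal, 2007). Russo (2026) studies imitation of a policy's own successes as policy improvement. Our data also contain legs that were aimed at other goals.

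**Markov imitation of non-Markov data.** It is classical that a Markov policy can reproduce the occupancy measure of a history-dependent one; see Laroche & Tachet des Combes (2023). The same conservation law equates mean length with normalized total flow in cyclic GFlowNets (Morozov et al., 2025). These statements average over the starts. The closest example we know is in Lazzati et al. (2026, Appendix C), where leftward and rightward demonstrations on a line are cloned into a random walk. We determine the worst case over all datasets, which exceeds the diffusive scale $L^2$ by an unbounded factor, and we show how it compounds. The quadratic horizon dependence of Ross & Bagnell (2010) is a different effect, caused by prediction error.

**Entropy methods.** Our upper bound uses entropy to control the variation of a martingale, an idea found in Neyman (2013), together with a variant of the Riccati proof of Wirtinger's inequality. Our lower bound adapts the comparison of speed and entropy for reversible walks that goes back to Varopoulos (1985).

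## 3. Preliminary

The environment is a directed graph on $n$ states. An action either follows an edge or *quits*, ending the episode in failure. A *task* is a pair of states $(s,g)$. We write $d(s,g)$ for the distance and $D$ for its largest finite value. A policy consists of a transition kernel $Q_g$ for each goal $g$. It *solves* $(s,g)$ if the time $\tau$ to reach $g$ from $s$ is almost surely finite. Its value is $V(s,g)=\mathbb E[\gamma^\tau 1_{\tau<\infty}]$, where $0<\gamma\le1$.

**Goal-conditioned imitation learning.** A *demonstration* of length $T$ for $g$ is a walk $(y_1,\dots,y_T,g)$ with all $y_t\ne g$. Its $j$-th step from the end receives a weight $w_j>0$. Let $F(y,y')$ be the total weight of the demonstrated steps from $y$ to $y'$. The *clone* is the weighted maximum-likelihood policy

$$Q(y,y')=\frac{F(y,y')}{\nu(y)},\qquad \nu(y)=\sum_{y'}F(y,y').$$

It stays on demonstrated states and has a path to $g$ from each of them, so it reaches $g$ almost surely. Let $G(x,y)$ be its expected number of visits to $y$ from $x$, and let $h(x)=\sum_{y\ne g}G(x,y)=\mathbb E_x\tau$.

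*Plain cloning* uses $w_j=1$. PAIR uses the advantage weight $\exp((R-V(y,g))/\beta)$, where $R=\gamma^j$ is the return. The factor involving $V$ cancels in $Q$. Thus *advantage weighting* means $w_j=\exp(\gamma^j/\beta)$ when $\gamma<1$, and plain cloning when $\gamma=1$.

## 4. Method

### 4.1 Idealized PAIR

As in the analysis of Li et al. (2022, Appendix A), we take exact values and exact cloning, try every task in every iteration, and omit the policy-gradient update and the time limit.

The initial policy is deterministic and takes the edge from $s$ to $g$ whenever there is one. On every other task it either reaches the goal within $L_0$ steps or quits at once. It is *cold* if it solves only one-step tasks. Tasks $(s,s)$ always count as solved.

A subgoal $b$ is *feasible* for $(s,g)$ if the current policy solves $(s,b)$ and $(b,g)$. A *subgoal rule* is any way of choosing a feasible subgoal. PAIR's rule, which maximizes $V(s,b)V(b,g)$, is one example.

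**Algorithm 1.** Repeat $\lceil\log_2D\rceil$ times:

1. Roll out every task $(s,g)$ with $s\ne g$ independently $m\ge1$ times, and keep the successes.
2. After each failure for which a feasible subgoal exists, choose one, $b$. Run a *first leg* from $s$ to $b$ and a *second leg* from $b$ to $g$, stopping at the first visit to $g$. Keep the result.
3. For each $g$, replace $Q_g$ by the clone of this iteration's demonstrations for $g$. States without data keep their old action.

Failed rollouts quit at once (Lemma A.3), so relabeling them would add no data.

### 4.2 Return-Weighted SL Phase

*Return weighting* uses $w_j=\gamma^j$, with $\gamma<1$, in step 3. Far from the goal, advantage weights are nearly constant. Return weights prefer a shorter continuation by the same factor at every distance.

## 5. Theoretical Analysis

Let $H(N,L)$ be the largest value of $h(x)$ under plain cloning. The maximum is over all environments, all datasets of at most $N$ demonstrations of length at most $L$, and all states $x$ at which a demonstration starts.

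**Theorem 5.1 (One phase).** *For all $N,L\ge1$,*

$$H(N,L)\le4L^2\big(\ln(1+N/L)+6\big).$$

*In the range $N\le e^L$, we have $H(N,L)=\Theta(L^2\ln(1+N/L))$, and*

$$H(N,L)=\Big(\frac1{2\pi^2}+o(1)\Big)L^2\ln\frac NL\qquad\text{as }N/L\to\infty .$$

Loops within demonstrations are not the cause. Replace each demonstration by $L$ copies, of which the $i$-th visits the states $(y_t,\ t+i \bmod L)$. The copies are simple paths, and their clone projects onto the original clone. Hence $NL$ loop-free demonstrations already attain $H(N,L)$.

**Theorem 5.2 (All phases).** *Fix $\gamma$ and $\beta$, and run Algorithm 1 with plain cloning or advantage weighting. Its expected number of environment steps is always at most $m\,n^{O(\log D)}$.*

*Conversely, for infinitely many $n$ there are $n$-state instances on which, for every $m$ and with probability $1-o(1)$, the run uses at least*

$$n^{(1/18-o(1))\log_2n}$$

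*steps, and the final policy needs at least that many expected steps on some solved task. Such instances exist in each of the following settings.*

*(a) The initial policy follows a shortest path on every task it solves, and the bound holds for every subgoal rule.*

*(b) The initial policy is cold, and the bound holds for a particular subgoal rule. For $\gamma=1$, this is PAIR's rule with a particular way of breaking ties.*

Setting (b) uses the 0/1 values of the original doubling proof. Some initial skills or some freedom in the subgoal are necessary. With a cold start, $\gamma<1$ and exact maximization, induction shows that every demonstration is a shortest path.

**Theorem 5.3 (Return weighting).** *Under return weighting, if one of $N$ demonstrations starts at $x$ and has length $T$, then*

$$h(x)\le T+\log_{1/\gamma}N,\qquad \Pr\nolimits_x(\tau>T+t)\le N\gamma^t .$$

*For every subgoal rule, with probability at least $1-\varepsilon$, Algorithm 1 then uses*

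$$O\big(mn^2D\,(L_0+\log_{1/\gamma}(mn/\varepsilon))\big)$$

*environment steps.*

The proofs are in Appendix A.

## 6. Conclusion

Task reduction needs only logarithmically many iterations, but cloning can make those iterations superpolynomially long. We found the asymptotically exact worst-case loss of one phase and the order of the exponent for a whole run. A change of weights removes the blow-up. These are worst-case results for the tabular idealization. We have run no experiments, and we do not analyze how far time limits or policy-gradient updates reduce the effect.

## References

- Ghosh, D., et al. Learning to reach goals via iterated supervised learning. ICLR, 2021.
- Laroche, R. and Tachet des Combes, R. On the occupancy measure of non-Markovian policies in continuous MDPs. ICML, 2023.
- Lazzati, F., et al. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547, 2026.
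- Li, Y., Wu, Y., Xu, H., Wang, X., and Wu, Y. Solving compositional reinforcement learning problems via task reduction. ICLR, 2021.
- Li, Y., Gao, T., Yang, J., Xu, H., and Wu, Y. Phasic self-imitative reduction for sparse-reward goal-conditioned reinforcement learning. ICML, 2022.
- Morozov, N., Maksimov, I., Tiapkin, D., and Samsonov, S. Revisiting non-acyclic GFlowNets in discrete environments. ICML, 2025.
- Neyman, A. The maximal variation of martingales of probabilities and repeated games with incomplete information. J. Theoret. Probab., 2013.
- Peters, J. and Schaal, S. Reinforcement learning by reward-weighted regression for operational space control. ICML, 2007.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. AISTATS, 2010.
- Russo, D. Success conditioning as policy improvement. arXiv:2601.18175, 2026.
- Varopoulos, N. Long range estimates for Markov chains. Bull. Sci. Math., 1985.
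- Yang, R., et al. Rethinking goal-conditioned supervised learning and its connection to offline RL. ICLR, 2022.

## A. Missing Proofs in Section 5

### A.1 One Phase

Fix a demonstrated start $x$. Put $\theta=L/N$ and $f(y)=G(x,y)/\nu(y)$. Then $h(x)=\sum_y\nu(y)f(y)$. Counting the clone's arrivals at $y$ and at $g$ gives

$$\nu(y)f(y)=1_{y=x}+\sum_{y'}F(y',y)f(y'),\qquad\sum_yF(y,g)f(y)=1. \tag{1}$$

**Lemma A.1.** *Suppose that $p_0,\dots,p_L$ satisfy $|p_t|\le c/L\le1$ and $p_t-(e^{p_{t-1}}-1)\ge\kappa>0$. Then $\kappa H(N,L)\le\ln(1+N/L)+6c$.*

*Proof.* We may assume that there are exactly $N$ demonstrations. Label each demonstration $(y_1,\dots,y_T,g)$ by

$$a_t=f(y_t)+\theta\quad(1\le t\le T),\qquad a_{T+1}=1/N+\theta .$$

Set $a_0=1+\theta$ for one demonstration starting at $x$, and $a_0=\theta$ for all the others. Summed over demonstrations, $a_0$ and $a_{T+1}$ each total $L+1$.

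By (1), the label of each state, including $g$, is the average of the preceding labels over all its occurrences. So the sum of $(a_t-a_{t+1})\ln a_{t+1}$ over all demonstrations and all $0\le t\le T$ is zero. With $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$, telescoping gives

$$\begin{aligned}\sum_{\rm demos}\sum_{t=0}^T\mathrm{kl}(a_t,a_{t+1})&=\sum_{\rm demos}(a_0\ln a_0-a_{T+1}\ln a_{T+1})\\&=(1+\theta)\ln(1+1/\theta)-(L+1)\ln(1+1/L)\\&\le\ln(1+N/L).\end{aligned}$$

For every real $p$, we have $\mathrm{kl}(a,b)\ge ap-b(e^p-1)$. Using $p_t$ in the $t$-th term yields

$$\sum_{t=0}^T\mathrm{kl}(a_t,a_{t+1})\ge\kappa\sum_{t=1}^Ta_t-\frac cLa_0-\frac{2c}La_{T+1}.$$

Sum over demonstrations. The first term contributes at least $\kappa h(x)$, and the other two subtract at most $3c(L+1)/L\le6c$. ∎

**Lemma A.2.** *If $N\le e^L$ and $N/L\to\infty$, then $H(N,L)\ge(1-o(1))L^2\ln(N/L)/(2\pi^2)$.*

*Proof.* The hypotheses force $L\to\infty$. Fix a large integer $A$ and put $\delta=1/(AL)$.

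**The dataset.** Let $b_t=\sin^2(\pi t/L)$ for $2\le t\le L-2$, and let $b_1=b_{L-1}=L^{-4}$. Put $\zeta_t=\lceil\delta^{-1}\ln(1/b_t)\rceil$. This sequence is a palindrome that first decreases and then increases. Let $J$ be the largest integer with $A(A+1)Le^{\delta J}\le N-1$. Then $Z:=\delta J=\ln(N/L)-O_A(1)$, and $Z\le L$.

For each $0\le j<J$, take $\lceil Ae^{\delta j}\rceil$ copies of the sequence $(j+\zeta_t)_{t=1}^{L-1}$. Delete the entries that are at least $J$, which form a prefix and a matching suffix. Discard empty sequences and append $g$ to the rest. This gives at most $N-1$ *shifted* demonstrations. Merge the states $0,\dots,A^2L$ into one state $x$, and add the demonstration $(x,g)$.

**An identity.** The palindromes make $F$ symmetric on non-goal states. Regard $F$ as a system of conductances on undirected edges, with conductance $F(y,g)$ on $\{y,g\}$. Set $f(g)=0$, and let $\nabla$ denote the difference across an edge. Telescoping any function $\varphi$ along a rollout from $x$ gives

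$$\varphi(x)-\varphi(g)=\sum_{y,y'}f(y)F(y,y')(\varphi(y)-\varphi(y'))=\sum_{\rm edges}F\,\nabla f\,\nabla\varphi. \tag{2}$$

Taking $\varphi=f$ shows that $(\nabla f)^2$, summed over all demonstrated steps, is at most $2f(x)$. Since $\min_t\zeta_t\le1$, at least $A^2L$ demonstrations visit $x$. Each contributes at least $f(x)^2/L$ by Cauchy–Schwarz. Hence $f(x)\le2/A^2$.

**Step sizes.** Define $\psi(x)=A$, $\psi(g)=Z$, and $\psi(y)=\delta y$ otherwise. A step from position $t$ changes $\psi$ by at most $\Delta_t=|\ln(b_{t+1}/b_t)|+\delta$ for $t\le L-2$, and by at most $\Delta_{L-1}=L$ for $t=L-1$.

For $2\le t\le L-3$, the mean value theorem gives

$$L\sqrt{b_t}\,\Delta_t\le2\pi\sin(\pi t/L)\,|\cot\xi_t|+1/A$$

for some $\xi_t\in(\pi t/L,\pi(t+1)/L)$. The right side is uniformly bounded, and it tends to $2\pi|\cos\pi u|+1/A$ as $t/L\to u\in(0,1)$. The three remaining positions have $b_t\Delta_t^2=o(1/L)$. Therefore, for large $L$,

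$$\sum_tb_t\Delta_t^2\le\frac{2\pi^2+O(1/A)}L,\qquad\sum_tb_t=\Big(\frac12+o(1)\Big)L.$$

Let $q(y)$ be the sum of $(\nabla\psi)^2$ over the steps leaving $y$ in shifted demonstrations. Before merging, position $t$ lies at $y$ in $\lceil Ae^{\delta(y-\zeta_t)}\rceil$ demonstrations if $\zeta_t\le y$, and in none otherwise. For $y\neq x$, the missing positions have $e^{-\delta\zeta_t}<e^{-A}$. Thus

$$q(y)\le(A+1)e^{\delta y}\sum_tb_t\Delta_t^2,\qquad \nu(y)\ge Ae^{\delta y}\Big(e^{-\delta}\sum_tb_t-Le^{-A}\Big).$$

It follows that $q(y)\le(4\pi^2+O(1/A))\,\nu(y)/L^2$ for $y\ne x$. The upper bound on $q$ also applies to each integer merged into $x$. Summing it gives $q(x)=O_A(1)$ and $\sum_yq(y)=O(N/L)$.

**The time to the goal.** Apply (2) to $\psi$. The added demonstration accounts for a fraction $f(x)$ of the sum. So the shifted demonstrations contribute at least $(1-2/A^2)(Z-A)$ in absolute value.

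On each edge, let $\Lambda$ be the logarithmic mean of the two values of $f+\theta$. It is at most their arithmetic mean. Applying (2) to $\ln(f+\theta)$ gives

$$\sum_{\rm edges} F\,(\nabla f)^2/\Lambda=\ln(1+f(x)/\theta)\le\ln(1+N/L).$$

By Cauchy–Schwarz,

$$\begin{aligned}(1-2/A^2)^2(Z-A)^2&\le\ln(1+N/L)\sum_yq(y)\Big(\frac{f(y)}2+\theta\Big)\\&\le\ln(1+N/L)\Big(\frac{2\pi^2+O(1/A)}{L^2}\,h(x)+O_A(1)\Big).\end{aligned}$$

Let $N/L\to\infty$, and then let $A\to\infty$. ∎

**Proof of Theorem 5.1.** In Lemma A.1, take $p_t=t/L^2$ and $c=1$. Since $e^p-1\le p+(e-2)p^2$ on $[0,1]$, we may take $\kappa=1/(4L^2)$. This proves the first bound.

Next fix $0<\omega<\pi$ and take

$$p_t=\frac{2\omega}L\tan\Big(\omega\Big(\frac tL-\frac12\Big)\Big).$$

As a function of real $t$, this solves $p'=p^2/2+2\omega^2/L^2$. Taylor expansion allows $\kappa=2\omega^2/L^2-O_\omega(L^{-3})$ and $c=O_\omega(1)$. Letting $\omega\to\pi$ matches Lemma A.2.

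It remains to find the order when $N=O(L)$. Lemma A.4 below gives $H\le NL$. For the lower bound, assume $L\ge3$ and take a two-way path $c_0,\dots,c_\ell$ with $\ell=\lfloor(L-1)/2\rfloor$, and an edge from $c_0$ to $g$. One demonstration goes straight from $c_\ell$ to $g$. The other $N-1$ go from $c_0$ to $c_\ell$ and then to $g$. The clone's expected time $t_i$ from $c_i$ to $c_{i-1}$ satisfies $t_\ell=1$ and $t_i\ge1+(1-1/N)t_{i+1}$. Hence $h(c_\ell)=\Omega(L\min(L,N))$. ∎

### A.2 All Phases

Call a task solved by the initial policy a *hop*. Let $\rho(s,g)\le d(s,g)$ be the least number of hops leading from $s$ to $g$. The following is the doubling lemma of Li et al. (2022), together with its converse.

**Lemma A.3.** *After $k$ iterations, the policy solves the tasks with $\rho\le2^k$ and quits at once on the others. In particular, its successful rollouts to $g$ visit only states $y$ with $\rho(y,g)\le2^k$.*

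*Proof.* Use induction. Every state visited by a rollout of a solved task is itself solved for the same goal. So in iteration $k$, every state $y$ on a demonstration for $g$ has $\rho(y,g)\le2^{k-1}+2^{k-1}$. Conversely, every such state is solved or has a feasible subgoal, and so starts its own demonstrations. The clone solves all demonstrated states. ∎

We call $2^k$ the *range* after iteration $k$.

The weights in Theorem 5.2 lie in $[1,W]$ for a constant $W$ and do not decrease along a demonstration. Also, $w_j-1$ decays exponentially in $j$. Define a *source measure* $\mu$ as follows. Each demonstration places the weight of its first step at its start, and each later increase in weight at the state where it occurs. Each demonstration thus contributes mass at most $W$.

**Lemma A.4.** *We have $\nu=\mu G$. Consequently, $\mu(x)h(x)\le\sum_y\nu(y)$, and for every demonstrated state $z$,*

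$$G(z,z)=\frac{\nu(z)}{C(z)},\qquad\text{where } C(z)=\sum_y\mu(y)\Pr\nolimits_y(\text{the clone visits }z).$$

*Proof.* Comparing the weight entering and leaving each state gives $\nu=\mu+\nu Q$ on non-goal states. Also, $G(y,z)=\Pr_y(\text{visit }z)\,G(z,z)$. ∎

We will arrange that many demonstrations visit $z$ while few rollouts of the clone do. Those few must then return to $z$ many times.

**The environment.** Let $K$ be large, $\ell=4^{K+1}$ and $M=4\ell^3$. Start with a state $z=g_0$. Each level $k=1,\dots,K$ has its own *junctions* $c_0,\dots,c_\ell$, a set $S_k$ of $M$ *helpers*, and two routes:

$$S_k\to u_k\Rightarrow c_0\Rightarrow c_1\Rightarrow\cdots\Rightarrow c_\ell\Rightarrow z,$$

$$g_{k-1}\to v_k\Rightarrow c_\ell\Rightarrow\cdots\Rightarrow c_1\Rightarrow c_0\Rightarrow g_k.$$

Every arrow is a one-way path with its own interior states. We call $\to$ a *lane* and $\Rightarrow$ a *segment*. The segments from $u_k$ to $z$ form the *inward road*, and those from $v_k$ to $g_k$ form the *outward road*. Helpers have no incoming edges. Each helper in $S_k$ has an edge to the first state of their common lane, and an edge to every $g_j$ with $j>k$.

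The lengths depend on scales $r_k$, with $\sigma_k=r_1+\dots+r_k$.

| | Setting (a) | Setting (b) |
|---|---|---|
| $r_k$ | $4^k$ | $4^{k+1}\ell$ |
| $S_k\to u_k$ | $r_k-\sigma_{k-1}-1$ | $r_k-\sigma_{k-1}-2\ell-1$ |
| $g_{k-1}\to v_k$ | $r_k-1$ | $r_k/2-\ell-1$ |
| $v_k\Rightarrow c_\ell$ | $\ell(\ell+1)$ | $1$ |
| $c_\ell\Rightarrow z$ | $\ell$ | $\ell$ |
| $c_0\Rightarrow g_k$ | $\ell$ | $r_k/2$ |
| other segments | $\ell$ | $1$ |

In (a), the initial policy has two kinds of *skill* besides the one-step tasks. From any state of an inward road, it reaches the goal $z$ along that road. From any state of the outward road of level $k$, it reaches the goal $g_k$ along that road. These are shortest paths. Indeed, reaching $z$ through another level requires a segment of length $\ell(\ell+1)$, and the outward segments cannot be bypassed on the way to $g_k$.

In (b), each of $g_1,\dots,g_K$ also has a twin with the same in- and out-neighbors. For tasks $(s,g_k)$ with $s\in S_k$ and $k\ge2$, the subgoal rule chooses $g_{k-1}$. For all other tasks it chooses a middle state of a shortest path, replaced by its twin if it is one of $g_1,\dots,g_K$.

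In both settings, $\sigma_{k-1}<r_k/3$, and the helpers' lane has length at least $r_k/2$. There are at most $4K\ell^2\le n/\ell$ non-helper states, and $n\le2KM$.

Let $\mathsf A_k$ be the iteration that raises the range to $r_k$, and let $\mathsf B_k$ be the next one. The iterations $\mathsf B_1,\mathsf A_2,\mathsf B_2,\dots,\mathsf B_K$ are consecutive. All are executed, because $D>r_K$.

**Lemma A.5.** *In both settings, the following hold for $2\le k\le K$.*

1. *In $\mathsf A_k$ with goal $g_{k-1}$, and in $\mathsf B_k$ with goal $g_k$, every demonstration from $S_k$ contains a complete leg with goal $g_{k-1}$ that visits $z$.*
2. *In $\mathsf B_k$, helpers of lower levels step directly to $g_k$, and helpers of higher levels produce no demonstration for $g_k$.*
3. *In $\mathsf B_k$, each demonstration for $g_k$ enters each segment $c_{i-1}\Rightarrow c_i$ of level $k$ at most once.*

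*Proof for (a).* Form a *skeleton* by replacing each road with a single edge. The skeleton is acyclic. Consider a sequence of fewer than $\ell$ hops between skeleton states. If it steps into a road, it cannot finish the first segment, so it must leave by that road's skill. Using the skill at the entrance would be shorter. Hence hop distances below $\ell$ are skeleton distances, and the corresponding shortest sequences stay in the skeleton. Likewise, no nontrivial closed sequence of fewer than $\ell$ hops meets the skeleton.

For $s\in S_k$, this gives $\rho(s,g_{k-1})=r_k$ and $\rho(s,g_k)=2r_k$, with unique shortest sequences. In each case the only feasible subgoal is the midpoint. In $\mathsf A_k$ it lies on the helpers' lane, and in $\mathsf B_k$ it is $g_{k-1}$. Every path from that lane to $g_{k-1}$ passes through $z$. By Lemma A.3, neither first leg meets the final goal. This proves 1.

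For $j>k$ and $s\in S_j$, we have $\rho(s,g_k)\ge\rho(s,z)=r_j-\sigma_{j-1}>2r_k$. A lower helper occurs only in its own demonstrations, so it keeps its direct edge. This proves 2.

For 3, the policy that collects the data has range $r_k$. The first interior state $y$ of an inward segment has $\rho(y,g_k)\ge\min(\ell-1,1+\sigma_k)>r_k$. So rollouts with goal $g_k$ never enter an inward segment.

Now suppose that a first leg with subgoal $b$ enters an outward segment of level $k$. By Lemma A.3, either $b$ lies inside that segment or $\rho(g_k,b)\le r_k$. In the first case, the leg ends there. The second is impossible, since $b\ne g_k$ and $\rho(b,g_k)\le r_k$ would give a closed sequence of at most $2r_k<\ell$ hops. So a first leg never completes an outward segment of level $k$, and cannot enter an inward one twice.

*Proof for (b).* Here $\rho=d$. For $s\in S_k$, the table gives

$$d(s,g_{k-1})=d(g_{k-1},g_k)=r_k,\qquad r_k<d(s,g_k)\le2r_k,\qquad d(g_k,z)\ge2r_k.$$

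So the exceptional subgoal is used exactly in $\mathsf B_k$, and it is feasible then. Statements 1 and 2 follow as above.

By induction, the policies for all goals other than $g_2,\dots,g_K$ follow shortest paths. So does the policy for $g_k$ before $\mathsf B_k$. In $\mathsf B_k$, therefore, the demonstrations for $g_k$ from outside $S_k$ are shortest paths. The helpers' second legs use no inward edge of level $k$.

Their first legs follow $Q_{g_{k-1}}$. The past data for this policy consist of its own rollouts, initial parts of shortest paths to $g_{k-1}$, and the exceptional first legs in $\mathsf B_{k-1}$. Shortest paths to $g_{k-1}$ never move outward between the junctions of level $k$. The exceptional legs never reach level $k$, by Lemma A.3. Inductively, $Q_{g_{k-1}}$ never makes such an outward move, which proves 3. ∎

**Lemma A.6.** *For large $K$, the clone for $g_k$ formed in $\mathsf B_k$, $k\ge2$, has $C(z)\le3Wmn/\ell$.*

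*Proof.* There are at most $mn$ demonstrations for $g_k$. A state fewer than $\ell$ steps from the end of one is a lower helper or lies inside $c_0\Rightarrow g_k$. From there the clone goes straight to $g_k$; in (b), the twin is out of range. Also, $w_\ell\le1+1/n$ for large $K$. So apart from one unit at its start, each demonstration contributes at most $1/n$ of source mass that can reach $z$:

$$C(z)\le m+m\sum_s\Pr\nolimits_s(\text{the clone visits }z). \tag{3}$$

Non-helpers contribute at most $mn/\ell$ to (3). Helpers outside $S_k$ contribute nothing. A rollout from $S_k$ can visit $z$ only by crossing from $c_0$ to $c_\ell$ in level $k$.

Let $I_i$ and $O_i$ be the data weights on the first edges of $c_{i-1}\Rightarrow c_i$ and $c_i\Rightarrow c_{i-1}$. Lemma A.5 gives $0<I_i\le Wmn$. A demonstration that enters the former segment must later enter the latter, with no smaller weight. Hence $O_i\ge I_i$.

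Observed at the junctions, the clone is a birth–death chain. Its probability of reaching $c_\ell$ before $c_0$ from $c_1$ is

$$\Big(\sum_{j=0}^{\ell-1}\prod_{i=1}^j\frac{O_i}{I_{i+1}}\Big)^{-1}\le\Big(\sum_{j=1}^{\ell}\frac{I_1}{I_j}\Big)^{-1}\le\frac{Wmn}{\ell I_1}.$$

By Lemma A.4, the expected number of entries into $c_0\Rightarrow c_1$, integrated against $\mu$, is $I_1$. So $S_k$ contributes at most $Wmn/\ell$ to (3). ∎

**Proof of Theorem 5.2.** *Growth.* Let $\Gamma$ denote $G(z,z)$ for the goal under consideration. After $\mathsf B_1$, the goal $g_1$ has $\Gamma\ge1$.

In each of $\mathsf A_k$ and $\mathsf B_k$, Lemma A.5 supplies $mM$ legs with goal $g_{k-1}$. Given the past, their numbers of visits to $z$ are independent geometric variables with mean $\Gamma$. By Chebyshev's inequality, they total at least $mM\Gamma/2$, except with probability $4/M$.

In $\mathsf A_k$, use $C(z)\le Wmn$ in Lemma A.4. The new value for $g_{k-1}$ is at least $\Gamma/(4WK)$. In $\mathsf B_k$, use Lemma A.6. The value for $g_k$ is at least $\ell/(12WK)$ times the value for $g_{k-1}$ after $\mathsf A_k$. Each level therefore multiplies $\Gamma$ by at least $\ell/(48W^2K^2)$.

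Let $X$ be the number of visits to $z$ in an iteration's demonstrations for $g_K$. With probability $1-o(1)$, iteration $\mathsf B_K$ has

$$X\ge m\,2^{2K^2-O(K\log K)}.$$

Since $\log_2n=6K+O(\log K)$, this proves the lower bound on training steps.

*Persistence.* By the table, every state that can reach $g_K$ is within $2r_K$ hops of it. So after $\mathsf B_K$, all demonstrations for $g_K$ are ordinary rollouts from the same starts.

In a later iteration, let $\lambda$ be the conditional expected number of these rollouts that visit $z$. The starts on a segment $c_\ell\Rightarrow z$ give $\lambda\ge m\ell$. By (3), the current clone has $C(z)\le m+\lambda\le2\lambda$. The new count $X$ therefore has mean $\lambda\Gamma\ge X_{\rm previous}/2$, and its variance is at most $2\lambda\Gamma^2$. Hence $X\ge X_{\rm previous}/4$, except with probability $8/\ell$.

Only $O(K)$ iterations remain. With probability $1-o(1)$, the final policy for $g_K$ has

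$$h(z)\ge G(z,z)\ge\frac X{Wmn}\ge2^{2K^2-O(K\log K)}.$$

*Upper bound.* In any environment, let $h_k$ be the largest expected time of a solved task after iteration $k$, so that $h_0\le n$. Let $Y_k$ be the total length of the demonstrations in that iteration. Then $\mathbb EY_k\le2mn^2\,\mathbb Eh_{k-1}$. Every solved start has source mass at least $m$, so Lemma A.4 gives $h_k\le WY_k/m$. Thus $\mathbb Eh_k\le n(2Wn^2)^k$, and summing $\mathbb EY_k$ over the iterations completes the proof. ∎

### A.3 Return Weighting

**Proof of Theorem 5.3.** Suppose that demonstration $i$ starts at $x_i$ and has length $T_i$. Put $\mu_0(y)=\sum_{i:x_i=y}\gamma^{T_i}$. The weight grows by a factor $1/\gamma$ at each step. So, on non-goal states,

$$\nu=\mu_0+\gamma^{-1}\nu Q\ \ge\ \sum_{t\ge0}\gamma^{-t}\mu_0Q^t.$$

Multiply by the column $Q(\cdot,g)$. The total weight entering $g$ is $\gamma N$, which gives

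$$\sum_{i=1}^N\mathbb E_{x_i}\big[\gamma^{T_i-\tau}\big]\le N.$$

Jensen's and Markov's inequalities give the two bounds for one phase.

In Algorithm 1, each goal has at most $mn$ demonstrations per iteration. The whole run has at most $2mn^3$ legs and successful rollouts. Put $t_0=\log_{1/\gamma}(2m^2n^4/\varepsilon)$, and let $L_k$ be the largest demonstration length in iteration $k$. Then $L_1\le2L_0$.

Every task solved after iteration $k\ge1$ had its own demonstration in that iteration. By a union bound, with probability at least $1-\varepsilon$, we have $L_{k+1}\le2(L_k+t_0)$ for all $k$. Hence $L_k\le2^k(L_0+t_0)-2t_0$. Summing $mn^2(L_k+1)$ over $k\le\lceil\log_2D\rceil$ gives the stated bound. ∎
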